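# ON THE ROLE OF DIMENSION IN LINEAR DVORETZKY STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $B$ be a real normed space, $\{T_n\}$ a sequence of non-random bounded linear transformations of $B$, and $\{U_n\}$ a sequence of martingale differences in $B$. Consider the procedure

$$X_n=T_nX_{n-1}+U_n,\qquad n=1,2,\cdots. \tag{1}$$

Write $\Phi(n,k)=T_n\cdots T_{k+1}$ and $\Phi(k,k)=I$. We call the procedure *$M$-stable* if $\|\Phi(n,k)\|\le M$ for all $n\ge k\ge0$. Let $\kappa(B,M)$ be the smallest constant such that

$$E\sup_n\|X_n\|^2\le\kappa(B,M)\sum E\|U_n\|^2 \tag{2}$$

for all $M$-stable procedures with $X_0=0$. An inequality of this kind is what carries convergence of the noiseless procedure over to almost sure (a.s.) convergence of (1).

The theorems of Dvoretzky [7], Derman and Sacks [6] and Venter [17] allow nonlinear transformations. They require, in essence, that a Hilbert norm be not increased, and Venter's estimates are then free of the dimension. Correspondingly, $\kappa(B,1)$ is bounded for Hilbert spaces and finite for 2-uniformly smooth norms [14]. But many procedures, such as products of Markov matrices, are nonexpansive only in a norm which is not smooth, and others are merely stable.

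For these much less is known. Veraar and van Winden [18] showed that the continuous-time form of (2) fails for certain stable semigroups on Hilbert space. In a fixed dimension there are qualitative strong laws for matrix-normed martingales [13], [4]. For a single convergent matrix in Euclidean $d$-space, the optimal similarity theorem of [19] gives (2) with a constant of order $M^2d^2$.

We determine the dependence on the dimension, apart from logarithmic factors. For *every* normed space $B$ of dimension $d$,

$$\kappa(B,M)\le KM^2d\log 2d. \tag{3}$$

This follows from a Hájek–Rényi inequality [9] for an arbitrary decreasing sequence of non-random norms (Theorem 1). The power of $d$ cannot be lowered, since for the maximum norm (Theorem 2)

$$d/32\le\kappa(\ell_\infty^d,1)\le Kd. \tag{4}$$

By contrast, the constant for a fixed $n$ in this norm is only of order $\log 2d$. For the Euclidean norm and each $M>1$ (Theorem 3),

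$$c\,d^{\alpha}\le\kappa(\ell_2^d,M)\le C\,d^{\alpha}(\log 2d)^9,\qquad \alpha=\alpha(M)=\frac2\pi\arccos\frac1M. \tag{5}$$

Both lower bounds hold with $T_n$ independent of $n$. Theorem 4 deduces a Dvoretzky theorem, valid in every Banach space, for stable linear procedures of finite but growing rank.

**2. Preliminaries.** The letter $K$ denotes absolute constants, and $c,C$ denote positive constants depending only on $M$. Their values may change from line to line. In this section time runs up to a fixed $N$, on which no constant depends.

Let $\mathcal B_0\subset\mathcal B_1\subset\cdots$ be σ-fields. A sequence is *predictable* if its $k$th term is $\mathcal B_{k-1}$-measurable. A *sign noise* is a sequence $U_k=\epsilon_kg_k$ in which $\{g_k\}$ is predictable and $\epsilon_k$ is a $\mathcal B_k$-measurable fair sign independent of $\mathcal B_{k-1}$. Given an event of $\mathcal B_j$, the terms with $k>j$ again form a sign noise.

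For a Euclidean norm $|\cdot|$, convexity of $s\mapsto\cosh s^{1/2}$ gives
$$\cosh|x+g|+\cosh|x-g|\le2\cosh|x|\cosh|g|.$$
Hence $\cosh(t|\sum_{k\le n}\epsilon_kg_k|)\exp(-\frac12t^2\sum_{k\le n}|g_k|^2)$ is a supermartingale. So, as in [15],

$$P\Big[\max_n\Big|\sum_{k\le n}\epsilon_kg_k\Big|\ge t\Big]\le2e^{-t^2/2}\qquad\text{if }\ \sum|g_k|^2\le1. \tag{6}$$

It follows that the largest of $Q$ such maxima has $L^q$ norm at most $K(q+\log Q)^{1/2}$.

LEMMA 1. *Let $\|\cdot\|_n$ be norms on $R^d$ with $\|T_nx\|_n\le\|x\|_{n-1}$. Let $X_0=0$ and $X^*=\max_{n\le N}\|X_n\|_n$. Let $q\ge2$ and $L\ge1$. Suppose that $P[X^*>L]\le6^{-q}$ for every sign noise which is* normalized, *meaning that $\sum\|g_k\|_k^2\le1$ everywhere. Then, for all martingale differences,*

$$(EX^{*q})^{2/q}\le144L^2\sum(E\|U_k\|_k^q)^{2/q}. \tag{7}$$

PROOF. Consider first a sign noise with $s=(\sum\|g_k\|_k^2)^{1/2}\in L^q$. Let $\sigma$ be the first $n$ with $\|X_n\|_n>\lambda$. On the event $[X^*>3\lambda,\ Ls\le\lambda]$, the terms with $k<\sigma$ contribute at most $\lambda$ to the norm of any later $X_n$, and so does the term $k=\sigma$. Thus the process driven by the terms $k>\sigma$ exceeds $\lambda$ in norm.

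On this event nothing changes if $g_k$ is replaced by $0$ whenever $\sum_{j\le k}\|g_j\|_j^2>(\lambda/L)^2$. Conditioning on $\sigma$ and rescaling, we get
$$P[X^*>3\lambda,\ Ls\le\lambda]\le6^{-q}P[X^*>\lambda].$$
Integration gives $3^{-q}EX^{*q}\le6^{-q}EX^{*q}+L^qEs^q$. Since $X^*\le N^{1/2}s$, all terms are finite, and $\|X^*\|_{L^q}\le6L\|s\|_{L^q}$.

In general, adjoin vectors $U_k'$ which are independent given $U_1,\cdots,U_N$, where $U'_k$ has the conditional law of $U_k$ given $U_1,\cdots,U_{k-1}$. By Jensen's inequality, replacing $U_k$ by $U_k-U_k'$ does not decrease $EX^{*q}$. These differences are conditionally symmetric. With independent signs $\epsilon_k$ and $g_k=\epsilon_k(U_k-U_k')$, they form a sign noise for $\mathcal B_k=\sigma(g_1,\cdots,g_{k+1},\epsilon_1,\cdots,\epsilon_k)$. Minkowski's inequality now gives (7). ∎

By a *chain* we mean non-random norms $\|\cdot\|_1\ge\cdots\ge\|\cdot\|_N$ on $R^d$. The dual norms $\|\cdot\|_n^*$ increase with $n$. The chain is *$M$-Euclidean* if there are Euclidean norms $|\cdot|_n$ with

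$$|x|_n\le\|x\|_n\le M|x|_n. \tag{8}$$

In that case $|x|_n\le\|x\|_k\le M|x|_k$ for $n\ge k$.

Upper bounds for $\kappa$ reduce to statements about chains. First, we may suppose $T_1,\cdots,T_N$ invertible. For small $s>0$ the matrices $T_n+sI$ are invertible, and division by a constant tending to $1$ as $s\to0$ restores $M$-stability up to time $N$. Fatou's lemma then applies. Next, $S_n=\Phi(n,0)^{-1}X_n$ is a martingale. Put

$$|x|_n=\|\Phi(n,0)x\|,\qquad\|x\|_n=\max_{n\le l\le N}|x|_l. \tag{9}$$

These norms satisfy (8), and $|S_n|_n=\|X_n\|$ and $|S_n-S_{n-1}|_n=\|U_n\|$. The chain is $M$-Euclidean if $B$ is Euclidean.

The next lemma is the main step. It shows that a functional can be followed along a chain, without knowledge of the future, from a description of length $O(d\log rd)$.

LEMMA 2. *Let a chain and an integer $r\ge2$ be given. There are a set $\Gamma$ with $\log\#\Gamma\le Kd\log rd$ and linear functionals $F(\gamma;t_1,\cdots,t_i)$, defined for $\gamma\in\Gamma$, $i\le r$ and all times $t_1,\cdots,t_i$, with the following property. If $\|f\|_\tau^*\le1$ and $t_1,\cdots,t_m\le\tau$, where $m\le r$, then for some $\gamma$ the functionals $f_i=F(\gamma;t_1,\cdots,t_i)$ satisfy*

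(a) $\|f_i\|_\tau^*\le1$;

(b) $\|f-f_i\|_{t_i}^*\le1/r$;

(c) *$f_{i+1}\ne f_i$ for fewer than $2d$ values of $i$.*

PROOF. Put $\theta=1/(rd)$ and $\eta=\theta^2/(21d^2)$. For each $n$ fix an Auerbach basis $x_{n,1},\cdots,x_{n,d}$ for $\|\cdot\|_n$. Thus these are unit vectors, and every vector of the unit ball has coordinates in $[-1,1]$.

A *constraint* on a functional $\varphi$ is a condition $|\varphi(x)-y|\le\eta$. For each finite set $\mathcal C$ of constraints, find the largest $n\le N$ such that some $\varphi$ with $\|\varphi\|_n^*\le1$ satisfies $\mathcal C$. Fix one such functional $\varphi_{\mathcal C}$. If there is no such $n$, put $\varphi_{\mathcal C}=0$.

Let $\Gamma$ consist of all lists of fewer than $2d$ triples $(i,j,y)$, where $i\le r$, $j\le d$ and $y$ is a multiple of $\eta$ in $[-1,1]$. Then $\#\Gamma\le(1+3rd/\eta)^{2d}$. The triple $(i,j,y)$ stands for the constraint $|\varphi(x_{t_i,j})-y|\le\eta$. Define $F(\gamma;t_1,\cdots,t_i)=\varphi_{\mathcal C}$, where $\mathcal C$ comes from the triples of $\gamma$ with first entry at most $i$.

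Given $f$, we build $\gamma$ in stages $i=1,\cdots,m$, starting with $\mathcal C$ empty. At stage $i$, as long as there is a $j$ with $|(f-\varphi_{\mathcal C})(x_{t_i,j})|>\theta$, add a triple $(i,j,y)$ with $|f(x_{t_i,j})-y|\le\eta$ and update $\mathcal C$.

The functional $f$ satisfies every constraint. The maximal choice of $n$ therefore gives $\|\varphi_{\mathcal C}\|^*_\tau\le1$ throughout, which is (a). When stage $i$ ends, (b) holds because $d\theta=1/r$. It remains to show that fewer than $2d$ triples are added in all.

Suppose that $2d$ are added. Let $x_l$ be the vector used at the $l$th addition, and let $h_l$ be the value of $f-\varphi_{\mathcal C}$ just before it. Then
$$\|x_l\|_\tau\le1,\qquad\|h_l\|_\tau^*\le2,\qquad|h_l(x_l)|>\theta,\qquad|h_l(x_j)|\le2\eta\quad(j<l).$$
In the Auerbach coordinates for time $\tau$ we have $x_l'x_l\le d$ and $h_l'h_l\le4d$, where a prime denotes the transpose. Let $V_l=\eta^2I+\sum_{j\le l}x_jx_j'$. Then $h_l'V_{l-1}h_l\le12d\eta^2$. By Schwarz's inequality,
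$$\frac{\det V_l}{\det V_{l-1}}=1+x_l'V_{l-1}^{-1}x_l>\frac{\theta^2}{12d\eta^2}.$$
Hence $(\det V_{2d})^{1/d}>\theta^4/(144d^2\eta^2)>3d$. But $(\det V_{2d})^{1/d}\le d^{-1}\operatorname{tr}V_{2d}\le3d$, a contradiction. ∎

The next three lemmas are needed only for the Euclidean norm.

LEMMA 3. *There are an integer $D\le Cd\log2d$ and a number $1\le J\le C\log2d$ with the following property. For no $M$-Euclidean chain and time $t$ do there exist times $n_0,\cdots,n_D\ge t$ and vectors $x_1,\cdots,x_D$ with*

$$\|x_l\|_{n_l}>J\big(\|x_l\|_{n_{l-1}}+d^{-1}\|x_l\|_t\big),\qquad l=1,\cdots,D. \tag{10}$$

*Consequently, for each $t$ there is a set $\Lambda(t)$ of at most $D$ times such that, for each $\tau\ge t$, some $n\ge\tau$ in $\Lambda(t)$ satisfies*

$$\|x\|_\tau\le J\big(\|x\|_n+d^{-1}\|x\|_t\big)\qquad\text{for all }x. \tag{11}$$

PROOF. Let $D$ be the least integer with $D\ge d$ and $d\log_2(1+DM^2d^2)\le D/2$. Put $p=\lceil\log_2(D+d)\rceil$ and $J=7Mp$.

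Suppose that (10) holds. Then $n_0>\cdots>n_D$. Normalize by $\|x_l\|_{n_l}=1$, so that $|x_l|_t\le d/J$. Use coordinates orthonormal for $|\cdot|_t$, and let $x_{D+1},\cdots,x_{D+d}$ be the coordinate vectors divided by $MJ$. Then

$$\|x_j\|_{n_l}\le1/J\qquad(1\le l\le D,\ \ l<j\le D+d). \tag{12}$$

Put $V_l=\sum_{j>l}x_jx_j'$ and $h_l=x_l'V_l^{-1}x_l$. We have
$$\prod_{l=1}^D(1+h_l)=\det V_0/\det V_D\le(1+DM^2d^2)^d.$$
So the set $G$ of those $l$ with $h_l\le1$ has at least $D/2$ elements.

Define $c_{lj}=x_j'V_l^{-1}x_l$ for $j>l$, and $c_{lj}=0$ otherwise. Then $x_l=\sum_jc_{lj}x_j$ and $\sum_jc_{lj}^2=h_l$. The rows $(\delta_{lj}-c_{lj})_j$ are mutually orthogonal, since for $l<k$ the inner product of rows $l$ and $k$ is
$$-x_l'V_l^{-1}\Big(x_k-\sum_jc_{kj}x_j\Big)=0.$$
Therefore the matrix $(c_{lj})$, with $l$ restricted to $G$, has norm at most $1+\sqrt2<3$.

Split the pairs $l<j\le D+d$ into $p$ families of rectangles $I\times I'$. In each family, $I$ and $I'$ are the left and right halves of the dyadic intervals of one length, truncated at $D+d$. If $I$ meets $G$, let $b=\max(I\cap G)$. For $l\in I\cap G$ we have $\|\cdot\|_{n_l}\le M|\cdot|_{n_b}$. As the last norm is Euclidean, (12) gives
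$$\sum_{l\in I\cap G}\Big\|\sum_{j\in I'}c_{lj}x_j\Big\|_{n_l}^2\le9M^2\sum_{j\in I'}|x_j|^2_{n_b}\le9M^2J^{-2}\#I'.$$
Sum within each family, and apply Minkowski's inequality across the families. This yields
$$(D/2)^{1/2}\le\Big(\sum_{l\in G}\|x_l\|_{n_l}^2\Big)^{1/2}\le3MpJ^{-1}(2D)^{1/2},$$
which is false because $J>6Mp$.

For the last assertion take $n_0=N$. Let $n_l$ be the largest time in $[t,n_{l-1})$ at which the $l$th inequality of (10) holds for some vector, and stop when there is none. The set $\Lambda(t)$ so obtained has at most $D$ elements. Its smallest element $n\ge\tau$ satisfies (11). ∎

LEMMA 4. *Let $z_1,\cdots,z_m$ lie in a real Hilbert space and let $L>1$. Suppose that $\|\sum_{i\le j}a_iz_i\|\le L\|\sum_{i\le m}a_iz_i\|$ for all $j$ and all real $a_i$. Then*

$$\Big\|\sum z_i\Big\|^2\le KL^2m^{\alpha(L)}(\log2m)\sum\|z_i\|^2. \tag{13}$$

PROOF. Discard zero vectors and normalize the others, which are linearly independent. It suffices to bound the norm of their Gram matrix $G$. Put $\varphi=\arccos(1/L)$ and $\rho=\sin\varphi$. The hypothesis implies $|(u,w)|\le\rho\|u\|\|w\|$ for $u$ in the span of $z_1,\cdots,z_j$ and $w$ in the span of $z_{j+1},\cdots,z_m$.

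We use Arveson's distance formula [1] in the following form. If all corners $(c_{ik})_{i\le j<k}$ of a square matrix have norm at most $\rho$, then the entries on and below the diagonal can be changed so that the whole matrix has norm at most $\rho$. Taking real parts keeps a real matrix real.

Apply this to $c_{ik}=(e_i,f_k)$, where $\{e_i\}$ and $\{f_k\}$ are the orthonormal bases obtained from $\{z_i\}$ by orthogonalizing forwards and backwards. We obtain a bilinear form of norm at most $\rho$ which equals $(z_i,z_k)$ at the pair $z_i,z_k$ whenever $i<k$. Subtracting its matrix from $G$ gives a *triangular* matrix
$$A=G^{1/2}(I-R)G^{1/2},\qquad\|R\|\le\rho.$$
For non-zero complex vectors $a$ we have $|a^*Aa-a^*Ga|\le\rho\,a^*Ga$. Thus
$$|\arg a^*Aa|\le\varphi,\qquad|A_{ii}|\le2,\qquad\|G\|\le\|A\|/(1-\rho)\le2L^2\|A\|.$$
Also, the singular values $s_i$ of $A$ have sum at most $2m$.

Let $H(\zeta)=(I-\zeta A)^{-1}$. For $|\zeta|\le\frac14$, triangularity gives $|\det(I-\zeta A)|\ge2^{-m}$, so that
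$$\|H(\zeta)\|\le2^m\prod(1+s_i/4)\le e^{2m}.$$
Put $\delta=1/(2+\log m)$ and $\beta=2(\varphi+\delta)/\pi$. If $\varphi+\delta\le|\arg\zeta|\le\pi$, then $|1-\zeta a^*Aa|\ge\sin\delta$ for unit vectors $a$, and so $\|H(\zeta)\|\le1/\sin\delta$.

The map $\omega=(4\zeta)^{1/\beta}$ takes the remaining sector of the disc $|\zeta|<\frac14$ onto a half-disc. There the harmonic measure of the circular arc is at most $2|\omega|$. Since $\log\|H\|$ is subharmonic,
$$\log\|H(\zeta)\|\le\log(1/\sin\delta)+4m|4\zeta|^{1/\beta},\qquad|\zeta|\le\tfrac14.$$
Cauchy's estimate on the circle $|\zeta|=\frac14m^{-\beta}$ gives $\|A\|=\|H'(0)\|\le4e^4m^\beta/\sin\delta$. As $m^\beta\le e\,m^{\alpha(L)}$, (13) follows. ∎

LEMMA 5. *Consider an $M$-Euclidean chain with $M>1$, a stopping time $\tau\le N$, and a sign noise with $g_k=0$ for $k>\tau$. Let $\Delta_1,\cdots,\Delta_m$ be random sets of indices with predictable indicators, such that every index in $\Delta_i$ precedes every index in $\Delta_j$ when $i<j$. Suppose that $\sum_{k\in\Delta_i}\|g_k\|_k^2\le v$ for each $i$, and put $z_i=\sum_{k\in\Delta_i}\epsilon_kg_k$. Then*

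$$E\Big|\sum z_i\Big|_\tau^2\le Cm^\alpha(\log2m)\Big[mv(\log2m)^3+\sum E|z_i|_\tau^2\Big]. \tag{14}$$

PROOF. Take $v=1$ and $\delta=1/(2+\log m)$. Fix $j$ and real $a_i$ with $\sum a_i^2=1$. Put $u=\sum_{i\le j}a_iz_i$ and $w=\sum_{i>j}a_iz_i$. Let $\sigma+1$ be the first index in $\bigcup_{i>j}\Delta_i$, with $\sigma=N$ if there is none. Then $\sigma$ is a stopping time and $u$ is $\mathcal B_\sigma$-measurable.

For each integer $h\ge1$ let $n_h$ be the *last* $n\le N$ with $|u|_n\ge h$, or $N$ if there is none. Let $w_h$ be the part of $w$ with indices $k\le n_h$. Since $n_h$ is $\mathcal B_\sigma$-measurable, (6) applies conditionally and gives $E|w_h|_{n_h}^4\le K$. Hence $W=\sup_h(|w_h|_{n_h}-\delta h)^+$ satisfies
$$EW^2\le\sum_hK(\delta h)^{-2}\le K\delta^{-2}.$$
If the integer part $h$ of $|u|_\tau$ is positive, then $n_h\ge\tau$ and $w_h=w$. In that case
$$h\le|u|_{n_h}\le M|u+w|_\tau+|w_h|_{n_h}.$$
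In every case, therefore, $(1-\delta)|u|_\tau\le M|u+w|_\tau+W+1$. Squaring and taking expectations,
$$E|u|_\tau^2\le L^2E|u+w|_\tau^2+K\delta^{-3},\qquad L^2=M^2(1+\delta)(1-\delta)^{-2}.$$

With this $K$, put $b^2=K\delta^{-3}/(M^2-1)$. Regard the $z_i$ as elements of the Hilbert space with squared norm $E|z|_\tau^2$. In the orthogonal sum of this space and $R^m$, the vectors $(z_i,be_i)$ satisfy the hypothesis of Lemma 4 with constant $L$; here $e_i$ are the coordinate vectors. Since $\alpha(L)\le\alpha+C\delta$, (13) gives (14). ∎

The last lemma supplies all our lower bounds.

LEMMA 6. *Let $e_1,\cdots,e_d$ be a basis of $B$ whose partial sum projections $P_j$ have norm at most $M$. Let $f$ be a functional of norm $1$ with $f(e_k)\ge0$ for all $k$. There are an $M$-stable procedure with $T_n=T$, $T^n\to0$ and $X_0=0$, and a sign noise whose non-zero terms are $\pm e_1,\cdots,\pm e_d$ and occur before time $9^{d+1}$, such that*

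$$P\Big[\max_{n\le9^{d+1}}\|X_n\|\ge\tfrac14\sum f(e_k)\Big]\ge\tfrac12. \tag{15}$$

PROOF. Put $b_k=9^{d-k+1}$, $\lambda_k=\exp(-2/b_k)$ and $Te_k=\lambda_ke_k$. With $\lambda_{d+1}=0$,

$$T^n=\sum_j(\lambda_j^n-\lambda_{j+1}^n)P_j,\qquad n\ge1. \tag{16}$$

The $\lambda_j$ decrease, so $\|T^n\|\le M\lambda_1^n$.

Take independent fair signs $\epsilon_k$. Let $t_1=1$, and let $t_{k+1}-t_k$ equal $1$ if $\epsilon_k=1$ and $b_k$ if $\epsilon_k=-1$. Let the noise be $\epsilon_ke_k$ at time $t_k$, for $k\le d$, and zero at all other times. At $\tau=t_{d+1}\le9^{d+1}$, the coefficient of $e_k$ in $X_\tau$ is $\epsilon_k\lambda_k^{\tau-t_k}$.

If $\epsilon_k=-1$, then $\tau-t_k\ge b_k$ and the coefficient is at least $-e^{-2}>-\frac14$. If $\epsilon_k=1$, then $\tau-t_k\le1+b_{k+1}+\cdots+b_d<b_k/8$ and the coefficient is at least $e^{-1/4}>\frac34$. Thus
$$f(X_\tau)\ge\tfrac14\sum f(e_k)+\tfrac12\sum\epsilon_kf(e_k).$$
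The last sum is symmetric, and (15) follows. ∎

REMARKS. Lemma 1 is an instance of Burkholder's method [5]. In Lemma 2, the determinant count is that of Russo and Van Roy [16], and the description of a predictor by its corrections is used in [2]. The additional point is the choice of the functional which stays longest in the dual unit balls; this removes the need to know $\tau$.

Lemma 3 combines the orthogonality of recursive residuals [3] with the Rademacher–Menshov decomposition. Power estimates for basic sequences go back to Gurarii and Gurarii and to James [11]. The proof of Lemma 4 is a matrix form of the argument of Helson and Szegő [10], followed by a resolvent argument of the kind found in [8]. Operators like those of Lemma 6 appear in [12] and, in continuous time, in [18].

**3. Main results.**

THEOREM 1. *Let $\|\cdot\|_1\ge\|\cdot\|_2\ge\cdots$ be non-random norms on $R^d$. Let $\{U_n\}$ be martingale differences and $S_n=U_1+\cdots+U_n$. Then, for $q\ge2$,*

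$$\Big(E\sup_n\|S_n\|_n^q\Big)^{2/q}\le K(q+d\log2d)\sum_n\big(E\|U_n\|_n^q\big)^{2/q}. \tag{17}$$

*In particular,* (3) *holds for every normed space of dimension $d$.*

PROOF. It suffices to consider $n\le N$. Write $S^*=\max\|S_n\|_n$. For $q\ge4$, let $A_q$ be the supremum of $\|S^*\|_{L^q}$ over all normalized sign noises. Clearly $A_q\le N^{1/2}$. We show that

$$A_q\le K(q+d\log2d)^{1/2}. \tag{18}$$

Fix a normalized sign noise and let $r=(20d)^4$. Divide the indices into consecutive blocks on which the integer part of $(r-1)\sum_{j\le k}\|g_j\|_j^2$ is constant. There are at most $r$ blocks. Let $t_i$ be the first index of the $i$th block, and let $i(k)$ be the number of the block containing $k$. The sequence $(t_1,\cdots,t_{i(k)})$ is predictable in $k$.

After the first term of a block is removed, the sum of $\|g_k\|_k^2$ over the block is at most $2/r$. Let $\xi_i$ be the value of $S^*$ for the noise consisting of the remaining terms of block $i$, with $\xi_i=0$ if there is no such block. Put $\xi=\max\xi_i$. Then

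$$\|\xi\|_{L^q}\le r^{1/q}(2/r)^{1/2}A_q\le2r^{-1/4}A_q=A_q/(10d). \tag{19}$$

Take $\Gamma$ and $F$ from Lemma 2. Put $\varphi_k^\gamma=F(\gamma;t_1,\cdots,t_{i(k)})$ if this functional has $\|\cdot\|_k^*$ norm at most $1$, and put $\varphi_k^\gamma=0$ otherwise. For each $\gamma$ the numbers $\varphi_k^\gamma(g_k)$ are predictable, and their squares have sum at most $1$. Hence, by (6),

$$W=\max_{\gamma,n}\Big|\sum_{k\le n}\epsilon_k\varphi_k^\gamma(g_k)\Big|\quad\text{satisfies}\quad\|W\|_{L^q}\le K(q+d\log2d)^{1/2}. \tag{20}$$

Now fix a sample point. Choose $\tau$ and $f$ with $\|f\|_\tau^*\le1$ and $f(S_\tau)=S^*$. Apply Lemma 2 to $f$ and those $t_i$ which do not exceed $\tau$. By (a), the resulting $\gamma$ has $\varphi_k^\gamma=f_{i(k)}$ for $k\le\tau$. Let $w_i$ be the sum of the terms of block $i$ with $t_i<k\le\tau$. Then
$$S^*\le W+\sum_i|(f-f_i)(g_{t_i})|+\sum_i|(f-f_i)(w_i)|.$$

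By (b), the first sum is at most $1$. If $t_{i+1}\le\tau$ and $f_{i+1}=f_i$, then (b) also gives
$$|(f-f_i)(w_i)|\le r^{-1}\|w_i\|_{t_{i+1}}\le\xi/r.$$
By (c) there are at most $2d$ other values of $i$. For these, (a) gives $|(f-f_i)(w_i)|\le2\|w_i\|_\tau\le2\xi$. Altogether,
$$S^*\le W+1+5d\,\xi.$$
By (19) and (20), $A_q\le K(q+d\log2d)^{1/2}+\frac12A_q$. Since $A_q$ is finite, (18) follows.

For $q\ge2$, Markov's inequality shows that Lemma 1 applies with $T_n=I$ and $L=1+6A_{\max(q,4)}$. This proves (17). Taking $q=2$ and the norms (9), we obtain (3). ∎

REMARK. If $\|U_n\|_n\le c_n$ for constants $c_n$, then (17) and Markov's inequality give
$$P\Big[\sup_n\|S_n\|_n^2>K(t+d\log2d)\sum c_n^2\Big]\le e^{-t},\qquad t\ge2.$$
Neither a time horizon nor the rate at which the norms degenerate enters this bound.

THEOREM 2. *For the maximum norm, $d/32\le\kappa(\ell_\infty^d,1)\le Kd$. The lower bound holds for a single matrix $T$ with non-negative entries and row sums less than $1$.*

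PROOF. Let $e_k$ have ones in positions $k,\cdots,d$ and zeros elsewhere, and let $f$ be the last coordinate. Then $P_jx=(x_1,\cdots,x_j,x_j,\cdots,x_j)$, so each $P_j$ is a Markov matrix. Lemma 6 and (16) give a matrix of the stated kind for which $E\sup\|X_n\|^2\ge d^2/32$ and $\sum\|U_n\|^2=d$.

For the upper bound fix $N$. The quantity $E\max_{n\le N}\|X_n\|^2$ is convex in each $T_n$ separately. We may therefore suppose that every row of every $T_n$ has exactly one non-zero entry, equal to $\pm1$. The $2d$ coordinates $y_n(a)$ of $(X_n,-X_n)$ then satisfy
$$y_n(a)=y_{n-1}(\pi_n(a))+u_n(a),\qquad\|X_n\|=\max_ay_n(a),$$
where $u_n=(U_n,-U_n)$ and the maps $\pi_n$ are non-random.

We order the coordinates at each time, working backwards from any order at time $N$. Given the order at time $n$, list first the values of $\pi_n$ in the order of their first appearance, and then the remaining coordinates. This is the order at time $n-1$. The list $y\circ\pi_n$ is then obtained from the list $y$ by deleting a final segment and inserting copies of entries, each somewhere after its original.

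Let $\psi(s)=0$ for $s\le0$ and $\psi(s)=s-1+e^{-s}$ for $s>0$. The function $\mu(a,b)=a+\psi(b-a)$ is non-decreasing in both variables, and
$$\max(a,b-1)\le\mu(a,b)\le\max(a,b).$$
For a list $x=(x_1,\cdots,x_m)$ define $v_m=x_m$, $v_j=\mu(x_j,v_{j+1})$ and $\Psi(x)=v_1$. Then $\Psi(0)=0$ and $\Psi(x)\ge\max x_j-m$.

Deleting the last entry does not increase $\Psi$, because $\mu(a,b)\ge a$. Suppose next that a copy of $x_i$ is inserted after position $i$. We have
$$\mu(a,\max(x_i,b))\le\max(x_i,\mu(a,b)).$$
By backward induction, each $v_j$ in front of the inserted entry is replaced by a number at most $\max(x_i,v_j)$. For $j=i$ this bound is $v_i$. So insertion does not increase $\Psi$ either.

Finally, differentiate along a line $x+th$ with $\|h\|_\infty\le1$, and put $p_j=\psi'(v_{j+1}-x_j-th_j)$. The derivatives $\dot v_j=(1-p_j)h_j+p_j\dot v_{j+1}$ are Lipschitz and lie in $[-1,1]$. Also $|\dot p_j|\le2(1-p_j)$ almost everywhere. Hence $\ddot v_j\le4(1-p_j)+p_j\ddot v_{j+1}$, and by induction $\ddot v_1\le4$. Therefore, for all $h$,
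$$\tfrac12\Psi(x+h)+\tfrac12\Psi(x-h)\le\Psi(x)+2\|h\|_\infty^2.$$

These facts show that, for a normalized sign noise, $\Psi(d^{1/2}y_n)-2d\sum_{k\le n}\|g_k\|^2$ is a supermartingale starting at $0$. For each stopping time $\tau\le N$ we get $d^{1/2}E\|X_\tau\|\le4d$. Thus $P[X^*>144d^{1/2}]\le1/36$, and Lemma 1 with $q=2$ completes the proof. ∎

THEOREM 3. *Let $M>1$ and $\alpha=(2/\pi)\arccos(1/M)$. Then*
$$c\,d^\alpha\le\kappa(\ell_2^d,M)\le C\,d^\alpha(\log2d)^9.$$
*The lower bound holds for a single matrix $T$ with $T^n\to0$.*

PROOF. For the lower bound we use Babenko's basis, with the estimate of Helson and Szegő (see [10], [12]). Let $B$ be the real span of $e_k=e^{ikt}$, $1\le k\le d$, in $L^2(w\,dt)$ on $(-\pi,\pi)$, where $w=|1-e^{it}|^{-\alpha}$.

Put $\varphi=\pi\alpha/2$. The function $F(z)=(1-z)^{-\alpha}$ belongs to the Hardy space $H^1$. On the circle, $|F|=w$ and $|\arg F|\le\varphi$, so that $|w-F\cos\varphi|\le w\sin\varphi$. If $u$ involves only frequencies up to $j$, and $x$ only higher ones, then $\int x\bar uF\,dt=0$. Hence $|(x,u)|\le\sin\varphi\,\|x\|\|u\|$, and so $\|P_j\|\le1/\cos\varphi=M$.

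The Taylor coefficients of $(1-z)^{-\alpha/2}$ are positive, and therefore $(e_k,e_l)\ge0$. Let $f$ be the inner product with the unit vector in the direction of $\sum e_k$. Then $f(e_k)\ge0$, and integration over $|t|\le1/d$ gives
$$\Big(\sum f(e_k)\Big)^2=\Big\|\sum e_k\Big\|^2\ge\tfrac12d^{1+\alpha}.$$
Since $\sum\|e_k\|^2\le Cd$, Lemma 6 gives the lower bound.

For the upper bound write $\ell=\log2d$ and pass to the chain (9). By (8), Chebyshev's inequality and Lemma 1, it suffices to prove

$$E|S_\tau|_\tau^2\le Cd^\alpha\ell^9 \tag{21}$$

for every normalized sign noise and every stopping time $\tau\le N$. We may take $g_k=0$ for $k>\tau$.

Put $c_k=\sum_{j\le k}\|g_j\|_j^2$. To a dyadic interval $I\subset(0,1]$ of *level* $j$, that is, of length $2^{-j}$, attach the block of those $k$ for which $g_k\ne0$ and $(c_{k-1},c_k]\subset I$. Membership of a block is predictable. Let $z_I$ be the sum of $\epsilon_kg_k$ over this block. The block of $I$ consists of the blocks of its two halves and at most one further term. We call this the *middle term* of $I$; it has $\|g_k\|_k^2\le2^{-j}$.

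Choose $j_0$ so that $m=2^{j_0}$ lies in $[d,2d)$. Then $S_\tau$ is the sum of the $z_I$ of level $j_0$ and of the middle terms of levels $j<j_0$. By Lemma 5 with $v=2^{-j}$, the sum of the middle terms of level $j$ has second moment at most $C2^{j\alpha}\ell^4$ in the norm $|\cdot|_\tau$. Summing a geometric series, the middle terms together have second moment at most $Cd^\alpha\ell^4$. By a second application of Lemma 5, (21) will follow from

$$E\sum_{I\text{ of level }j_0}\|z_I\|_\tau^2\le C\ell^8. \tag{22}$$

Take $D$, $J$ and $\Lambda(t)$ from Lemma 3. Let $j_1$ be the least integer with $j_1\ge j_0$ and $2^{j_1}\ge(Dd)^2$, so that $j_1\le C\ell$. For a non-empty block let $s(I)$ and $s'(I)$ be its first and last indices, and let $z_I(n)$ be the part of $z_I$ with indices $k\le n$. Define
$$\xi_I=\max_n\|z_I(n)\|_n,\qquad\zeta_I=\max_{n\in\Lambda(s(I))}\|z_I(n)\|_n,\qquad\Theta=\max_I2^{j/2}(\zeta_I+d^{-1}\xi_I).$$
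The last maximum is over all $I$ of levels $j\le j_1$, and empty blocks contribute $0$.

Let $q=j_1+4$. By (18), $\|2^{j/2}d^{-1}\xi_I\|_{L^q}\le C$. The set $\Lambda(s(I))$ is known before the first sign of the block is drawn. So (6) and (8) give $\|2^{j/2}\zeta_I\|_{L^q}\le C\ell^{1/2}$. There are fewer than $2^q$ intervals, and hence

$$E\Theta^2\le C\ell. \tag{23}$$

The rest of the argument is at a fixed sample point. For a non-empty block, choose $n(I)\ge\tau$ in $\Lambda(s(I))$ satisfying (11) with $t=s(I)$. Put $J'=J(J+1)$. Call $I$ *bad* if its block is non-empty and

$$\|z_I\|_\tau>J'\big(\|z_I\|_{n(I)}+d^{-1}\|z_I\|_{s'(I)}\big). \tag{24}$$

If $I$ has level $j\le j_1$ and is not bad, then $\|z_I\|_\tau\le J'\Theta2^{-j/2}$. Whether bad or not, $\|z_I\|_\tau\le d\,\Theta2^{-j/2}$.

Each level has at most $D$ bad intervals. To see this, suppose that $I_0,\cdots,I_D$ are bad intervals of one level, in increasing order. Put $n_l=n(I_l)$, $x_l=z_{I_{l-1}}$ and $s'=s'(I_{l-1})$. Since $s'<s(I_l)\le\tau$, (11) gives
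$$\|x_l\|_\tau\le J\big(\|x_l\|_{n_l}+d^{-1}\|x_l\|_{s'}\big).$$
Together with (24) for $I_{l-1}$, this yields
$$\|x_l\|_{n_l}>J\big(\|x_l\|_{n_{l-1}}+d^{-1}\|x_l\|_\tau\big),\qquad l=1,\cdots,D.$$
This contradicts Lemma 3 with $t=\tau$.

For $I$ of level $j_0$, let $b_j(I)$ be the number of bad intervals of level $j$ contained in $I$. Split bad blocks repeatedly into their halves and middle terms, stopping at level $j_1$. We obtain
$$\|z_I\|_\tau\le J'\Theta m^{-1/2}+(2J'\Theta+1)\sum_{j_0\le j<j_1}b_j(I)2^{-j/2}+d\,\Theta\,b_{j_1}(I)2^{-j_1/2}.$$
Now $b_j(I)\le2^j/m$ and $\sum_Ib_j(I)\le D$. Hence $\sum_Ib_j(I)^22^{-j}\le D/m\le C\ell$. By Minkowski's inequality and the choice of $j_1$,
$$\Big(\sum_I\|z_I\|_\tau^2\Big)^{1/2}\le J'\Theta+C(2J'\Theta+1)j_1\ell^{1/2}+\Theta\le C\ell^{7/2}(1+\Theta).$$
With (23), this proves (22) and the theorem. ∎

We now return to convergence. In the next theorem the dimension may grow with $n$, and the norm need not be smooth.

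THEOREM 4. *Let $B_1\subset B_2\subset\cdots$ be subspaces of a Banach space $B$, of finite dimensions $d_n\ge1$. Suppose that $T_n$ maps $B$ into $B_n$, that $U_n\in B_n$, and that $E\|X_0\|^2<\infty$. Suppose also that the procedure is $M$-stable and that $\Phi(n,k)x\to0$ as $n\to\infty$, for all $k$ and $x$. If*

$$\sum d_n^{\,\beta}E\|U_n\|^2<\infty \tag{25}$$

*for some $\beta>1$, then $X_n\to0$ a.s. and in mean square. If $B$ is a Hilbert space and $M>1$, it suffices that* (25) *hold for some $\beta>\alpha(M)$.*

*Neither threshold can be lowered. In $c_0$ with $M=1$, and in Hilbert space with any given $M>1$, there are procedures satisfying the other hypotheses for which* (25) *holds for every $\beta$ below the threshold and $\limsup\|X_n\|=\infty$ a.s.*

PROOF. Constants may now depend on $\beta$. Choose $\beta'$ strictly between the threshold and $\beta$. Call the set of $n$ with $2^{j-1}<d_n\le2^j$ the $j$th epoch. Let $R_j$ be the supremum, over this epoch, of the norm of the process driven by the noise of this epoch alone. That process lies in a subspace of dimension at most $2^j$, invariant under the $T_n$ of the epoch.

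Let $v_j$ be the part of the sum (25) belonging to the epoch. Theorem 1 or Theorem 3 gives $ER_j^2\le C2^{-j(\beta-\beta')}v_j$. Moreover $\|X_n-\Phi(n,0)X_0\|\le M\sum R_j$. The same argument applies to the noise after any time $k$. By the inequalities of Minkowski and Schwarz,
$$E\sup_{n\ge k}\|X_n-\Phi(n,k)X_k\|^2\le C\sum_{n>k}d_n^{\,\beta}E\|U_n\|^2.$$
Since $\Phi(n,k)X_k\to0$ for each $k$, it follows that $X_n\to0$ a.s. The case $k=0$ shows that $\sup\|X_n\|^2$ is integrable, and dominated convergence gives convergence in mean square.

For the examples let $a=1$ or $a=\alpha$. Take the $c_0$-sum or the orthogonal sum, respectively, of the spaces of dimensions $2^j$ used for the lower bounds in Theorems 2 and 3. Divide time into consecutive periods of lengths $9^{2^j+1}$, and let $X_0=0$.

During period $j$, let $B_n$ be the sum of the first $j$ spaces. Let $T_n$ be the operator of Lemma 6 on the $j$th space and zero on the others. Use the noise of Lemma 6 multiplied by $j2^{-j(1+a)/2}$, independently in different periods. Then the sum (25) is at most $C\sum j^22^{j(\beta-a)}$, which is finite for $\beta<a$. By (15), $\|X_n\|$ reaches $cj$ during period $j$ with probability at least $\frac12$, and these events are independent. The Borel–Cantelli lemma completes the proof. ∎

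REMARK. As in [17], random nonlinear terms of summable size may be added. Suppose that the right side of (1) contains a further term of norm at most $\delta_n(1+\|X_{n-1}\|)$, where $\sum\delta_n<\infty$ a.s. Stability and Gronwall's inequality show that $X_n$ is a.s. bounded. The added terms are then summable, and the a.s. conclusion of Theorem 4 is unchanged.

**4. Concluding remarks.** The assumption that the $T_n$ are linear and non-random cannot simply be dropped, even for $d=2$. In $\ell_\infty^2$ let
$$T_n(x)=\frac n{n+1}\max(x_1,x_2)\,(1,1),\qquad U_n=\epsilon_nn^{-2/3}(1,-1).$$
These maps are nonexpansive, and every noiseless orbit tends to $0$. Yet the larger coordinate $m_n$ of $X_n$ satisfies $m_n=\frac n{n+1}m_{n-1}+n^{-2/3}$, and so tends to infinity. The same process results from choosing one of two linear contractions on the basis of the past.

Some questions remain open. We do not know whether the factor $\log2d$ in Theorem 1 can be removed, as it can for nonexpansive procedures in the maximum norm. No attempt has been made to minimize the power of the logarithm in Theorem 3. Theorem 4 does not decide the cases in which $\beta$ equals the threshold.

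REFERENCES

[1] Arveson, W. (1975). Interpolation problems in nest algebras. *J. Functional Analysis* **20** 208–233.

[2] Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *Proc. 22nd Conference on Learning Theory.*

[3] Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. Ser. B* **37** 149–192.

[4] Buldygin, V. V. and Koval', V. A. (2000). Strong law of large numbers with operator normalizations for martingales and sums of orthogonal random vectors. *Ukrainian Math. J.* **52**.

[5] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[6] Derman, C. and Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* **30** 601–605.

[7] Dvoretzky, A. (1956). On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 39–55.

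[8] Gohberg, I. C. and Krein, M. G. (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators.* Amer. Math. Soc., Providence.

[9] Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* **6** 281–283.

[10] Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* **51** 107–138.

[11] James, R. C. (1972). Super-reflexive spaces with bases. *Pacific J. Math.* **41** 409–419.

[12] Kalton, N. J. and Le Merdy, C. (2002). Solution of a problem of Peller concerning similarity. *J. Operator Theory* **47** 379–387.

[13] Kaufmann, H. (1987). On the strong law of large numbers for multivariate martingales. *Stochastic Process. Appl.* **26** 73–85.

[14] van Neerven, J. and Veraar, M. (2022). Maximal inequalities for stochastic convolutions and pathwise uniform convergence of time discretisation schemes. *Stoch. Partial Differ. Equ. Anal. Comput.* **10** 516–581.

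[15] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[16] Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* **26**.

[17] Venter, J. H. (1966). On Dvoretzky stochastic approximation theorems. *Ann. Math. Statist.* **37** 1534–1544.

[18] Veraar, M. and van Winden, J. (2026). No free lunch for continuity of stochastic convolutions. arXiv:2609.12688.

[19] Sharp similarity bounds for transient peaks of matrix powers and exponentials. Preprint, arXiv:2612.44172.
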